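\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cnd}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ex}{\mathbb{E}\,}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\tv}{\operatorname{TV}}
\newcommand{\sob}[1]{\|#1\|_{\Sigma}}
\allowdisplaybreaks

\begin{document}

\title[Atomic deconvolution with general errors]{Deconvolution for an atomic distribution: minimax rates for general error densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $n$ independent copies of $X=Y+Z$. The error $Z$ has a known bounded density $k$, and the law of $Y$ is a mixture of an atom of unknown mass $p$ at zero and an unknown density $f$ from a Sobolev ball of order $\alpha$. Optimal rates for $p$ and $f$ are known when the characteristic function $\phi_Z$ has no zeros and decays at a prescribed speed. We remove both assumptions. An explicit estimator of $p$ has mean square error $O(1/I_n)$, where $I_n=\int\min\{1+|t|^{2\alpha},n|\phi_Z(t)|^2\}dt$. This is the minimax rate for every compactly supported $k$. For any other $k$ it is the minimax rate up to a tail quantile of $Z$, and this factor cannot be improved in general. Under a mild condition on the tails of $k$, and none on $\phi_Z$, we also prove that the minimax mean integrated square error for $f$ has the same order as in the model without an atom. The lower bound for $p$ rests on an inequality for level sets of entire functions of exponential type.
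\end{abstract}

\maketitle

\section{Introduction}

Suppose that the data $X_1,\ldots,X_n$ are independent and distributed as $X=Y+Z$, with $Y$ and $Z$ independent. The error $Z$ has a known density $k$. The unobserved variable $Y$ equals zero with probability $p$ and is otherwise drawn from a density $f$. The observations thus have the density
\[
q=pk+(1-p)f*k,
\]
and the task is to recover $p$ and $f$. This is the deconvolution problem for an atomic distribution of \citet{ejs} and \citet{lee}. It arises when an effect that is absent in part of a population is measured with error. Examples are mutation effects in viruses \citep{lee}, marker expression in flow cytometry \citep{costa} and non-null effects in multiple testing \citep{cai}.

We write $\phi_g(t)=\int e^{itx}g(x)dx$ and $\phi_Z=\phi_k$. Integrals without limits are over $\mathbb R$. For $\alpha>0$ put
\[
\omega(t)=1+|t|^{2\alpha},\qquad \sob{g}^2=\int|\phi_g(t)|^2\omega(t)dt,
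\]
and for $K>0$ let $\Sigma=\Sigma(\alpha,K)$ be the class of probability densities with $\sob{f}^2\le K$.

Convergence rates over $\Sigma$ were obtained by \citet{ges}, who assume that $\phi_Z$ is integrable and has no zeros. If $|\phi_Z(t)|$ is bounded below by a multiple of $|t|^{-\beta}$ at infinity, with $\beta>1$, their estimators of $p$ and $f$ have quadratic risks of order at most
\begin{equation}\label{old}
n^{-(2\alpha+1)/(2\alpha+2\beta)}\qquad\text{and}\qquad n^{-2\alpha/(2\alpha+2\beta+1)}.
\end{equation}
They show that these rates are optimal when $\phi_Z$ and $\phi_Z'$ are $O(|t|^{-\beta})$. For supersmooth errors their rates are logarithmic, and they prove optimality for $p$ in the normal case; see also \citet{cai}. \citet{costa} attain \eqref{old} up to logarithms without knowledge of $\alpha$, again for $|\phi_Z(t)|$ of exact order $|t|^{-\beta}$ with $\beta>1$. \citet{mynbaev} estimate jumps of a distribution function under local conditions, for ordinary smooth and supersmooth errors. The same two classes of errors underlie the theory of linear functionals in \citet{bc} and \citet{pensky}.

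Many error distributions, beginning with the uniform, belong to neither class. In the classical problem, where $p=0$, zeros of $\phi_Z$ can change the minimax rate, see \citet{hm} and \citet{bg}. For a general error law, the theory of \citet{dl} and \citet{pw} relates the minimax risk of an affine functional such as $p$ to a modulus of continuity. That modulus is the value of an infinite-dimensional optimisation problem, which remains to be solved in each model.

We show that the difficulty of estimating $p$ is measured by a single integral,
\begin{equation}\label{In}
I_n=\int\min\{\omega(t),\,n|\phi_Z(t)|^2\}\,dt .
\end{equation}
To construct the estimator, assume that $k\le M$ and let $\phi_{emp}$ be the empirical characteristic function. Wherever it is defined, $\phi_{emp}(t)/\phi_Z(t)$ has mean $p+(1-p)\phi_f(t)$. We average these ratios over all frequencies, with weights that balance bias against variance in the manner of minimax linear estimation \citep{ik}. Put
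\[
D_n(t)=\frac{2\pi M}{n}+\frac{K|\phi_Z(t)|^2}{\omega(t)},\qquad J_n=\int\frac{|\phi_Z(t)|^2}{D_n(t)}dt .
\]
Since $k\in L^2$, we have $0<J_n<\infty$, and there is a real function $\psi_n\in L^2$ with Fourier transform $2\pi\phi_Z/(J_nD_n)$. Define
\begin{equation}\label{pn}
p_n=\frac1n\sum_{j=1}^n\psi_n(X_j).
\end{equation}
For integrable $\phi_Z$ this is $J_n^{-1}\int\phi_{emp}\overline{\phi_Z}/D_n$. No division by $\phi_Z$ occurs.

A short computation shows that $p_n$ has risk $O(1/I_n)$. The main work is in the converse. Lower bounds in deconvolution usually need control of $\phi_Z'$, whereas $I_n$ involves only $|\phi_Z|$, truncated at a level that depends on $n$. We close this gap with an inequality for entire functions, Lemma~\ref{entire}. It yields that $1/I_n$ is the minimax rate for every bounded error density with compact support. For all other bounded densities it determines the rate up to a tail quantile of $Z$, and we show that no bound in terms of $|\phi_Z|$ and this quantile can do better in general.

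For $f$ we prove a reduction. Any estimator for the classical problem can be converted into one for the atomic problem, at the cost of a constant factor in the maximal risk. The two minimax risks therefore have the same order, even for errors for which this order is not known.

Section~\ref{results} contains the statements and examples, and Section~\ref{proofs} the proofs of the theorems. Three lemmas are proved in the Appendix.

\section{Results}\label{results}

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ with $C$ independent of $n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The constant may depend on $\alpha$, $K$ and $k$. The minimax risk for $p$ is
\[
\mathcal R_n=\inf_{\widetilde p_n}\sup_{f\in\Sigma,\,p\in[0,1)}\ex[(\widetilde p_n-p)^2].
\]
Our only standing assumption is the following one. It holds in particular when $\phi_Z$ is integrable.

\begin{cnd}\label{bounded}
The density $k$ is bounded by a constant $M$.
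\end{cnd}

Under this condition $0<I_1\le I_n\le2\pi Mn$.

\begin{thm}\label{upper}
Under Condition~\ref{bounded}, for every $n\geq1$ the estimator \eqref{pn} satisfies
\[
\sup_{f\in\Sigma,\,p\in[0,1)}\ex[(p_n-p)^2]\le\frac{K+2\pi M}{I_n}.
\]
\end{thm}

To state the lower bounds, define the tail quantile
\[
L_n=\min\{L\ge1:\ \pr(|Z|>L)\le1/(8n)\}.
\]
For $L\ge1$ define also
\begin{equation}\label{envelope}
\Phi_L(t)=\sup_{|s-t|<1/L}\Big(|\phi_Z(s)|+\frac{|\phi_Z'(s)|}{L}\Big),\qquad
I_n^*(L)=\int\min\{\omega,n\Phi_L^2\}.
\end{equation}
Here $|\phi_Z'(s)|=\infty$ if the derivative does not exist. The function $\Phi_L$ is lower semicontinuous, hence measurable, and $I_n^*(L)\ge I_n$.

\begin{thm}\label{lower}
Assume Condition~\ref{bounded}.

(i) There is a constant $c>0$, depending only on $\alpha$ and $K$, such that for all $n\ge1$
\begin{equation}\label{twosided}
\frac{c}{L_n(I_n+M)}\le\mathcal R_n\le\frac{K+2\pi M}{I_n}.
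\end{equation}
In particular, $\mathcal R_n\asymp1/I_n$ whenever $k$ has compact support.

(ii) We also have $\mathcal R_n\gtrsim1/I_n^*(1)$. Hence $\mathcal R_n\asymp1/I_n$ whenever $I_n^*(1)\lesssim I_n$, whatever the tails of $Z$.
\end{thm}

Part (i) is the principal statement; part (ii) is a by-product that covers the familiar errors with unbounded support. If $|Z|$ has an exponential moment, then $L_n=O(\log n)$. If all its moments are finite, then $L_n=n^{o(1)}$, so that $\mathcal R_n=n^{o(1)}/I_n$.

\begin{rem}\label{zeros}
Zeros of $\phi_Z$ need not cost anything. Suppose that $k$ is bounded and that, for some $\beta>1/2$ and all large $|t|$ and $T$,
\[
|\phi_Z(t)|\le d_1|t|^{-\beta},\qquad\int_T^{2T}|\phi_Z|^2\ge d_0T^{1-2\beta},
\]
with $d_0,d_1>0$. Take $T=n^{1/(2\alpha+2\beta)}$. Splitting \eqref{In} at $|t|=T$ gives $I_n\lesssim T^{2\alpha+1}$. On $[T,2T]$ we have $n|\phi_Z|^2\lesssim\omega$, so that $I_n\gtrsim nT^{1-2\beta}=T^{2\alpha+1}$. Thus $p_n$ attains the first rate in \eqref{old}. The rate is optimal if $k$ has compact support or if $\phi_Z'(t)=O(|t|^{-\beta})$. This covers uniform and exponential errors ($\beta=1$) and sums of $m$ i.i.d.\ uniform errors ($\beta=m$), all of which are excluded in \citet{ges}.

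Theorem~\ref{upper} also contains both rates in their Theorem~1, since their conditions imply $I_n\gtrsim n^{(2\alpha+1)/(2\alpha+2\beta)}$ and $I_n\gtrsim(\log n)^{(2\alpha+1)/\beta}$ respectively. \qed
\end{rem}

\begin{rem}
Other exponents occur as well. Let $b$ be a smooth density with compact support, let $\beta>0$ and $0<a\le2^\beta-1$, and let $k$ be proportional to
\[
b(x)\Big(1+a\sum_{j\ge1}2^{-j\beta}\cos(2^jx)\Big).
\]
On the block $3\cdot2^{j-2}\le t<3\cdot2^{j-1}$ we have $\phi_Z(t)=c2^{-j\beta}\phi_b(t-2^j)+O(2^{-jN})$ for every $N$, where $c>0$. With $T$ as in Remark~\ref{zeros}, the rapid decay of $\phi_b$ shows that this block contributes $O(2^{2j\alpha}(T/2^j)^{\alpha})$ to $I_n$ if $2^j\le T$, and $O(n2^{-2j\beta})$ otherwise. A block with $2^j\asymp T$ contributes at least a multiple of $T^{2\alpha}$. Therefore $I_n\asymp T^{2\alpha}$ and $\mathcal R_n\asymp n^{-\alpha/(\alpha+\beta)}$. \qed
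\end{rem}

The gap in \eqref{twosided} is not an artefact of the proof. Both ends are attained, by errors that cannot be told apart through $|\phi_Z|$ or the order of $L_n$.

\begin{thm}\label{sharp}
For every $\alpha>0$ and $K>0$ there exist bounded densities $k^{(0)}$ and $k^{(1)}$ with $|\phi_{k^{(0)}}|=|\phi_{k^{(1)}}|$, and sequences $n_j\to\infty$ and $\ell_j\to\infty$, such that $L_{n_j}\asymp\ell_j$ for both densities, while
\[
\mathcal R_{n_j}\asymp\frac1{I_{n_j}}\quad\text{for }k=k^{(0)},\qquad
\mathcal R_{n_j}\asymp\frac1{L_{n_j}I_{n_j}}\quad\text{for }k=k^{(1)}.
\]
\end{thm}

We turn to the density $f$. For $0\le p^*<1$ let
\[
\mathcal R_n^f(p^*)=\inf_{\widetilde f_n}\sup_{f\in\Sigma,\,p\in[0,p^*]}\ex\|\widetilde f_n-f\|_2^2,\qquad r_n=\mathcal R_n^f(0).
\]
Thus $r_n$ is the minimax risk in classical deconvolution with the same error. We strengthen Condition~\ref{bounded} slightly.

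\begin{cnd}\label{amalgam}
The numbers $M_j=\operatorname{ess\,sup}_{[j,j+1]}k$ satisfy $\sum_{j\in\mathbb Z}M_j<\infty$.
\end{cnd}

This holds for every bounded density that has compact support, is unimodal, or is $O(|x|^{-1-\delta})$ for some $\delta>0$.

\begin{thm}\label{density}
Under Condition~\ref{amalgam} there is a constant $C$, depending only on $\alpha$, $K$ and $k$, such that for all $n\ge2$ and $0\le p^*<1$
\[
r_n\le\mathcal R_n^f(p^*)\le\frac{C}{(1-p^*)^2}\,r_n
\qquad\text{and}\qquad
\mathcal R_n\le C\,r_n^{1+1/(2\alpha)}.
\]
\end{thm}

\citet{ges} obtain $\mathcal R_n^f(p^*)\asymp r_n$ for ordinary smooth and supersmooth errors by computing both sides. Theorem~\ref{density} shows that the relation does not depend on the zeros, the decay or the integrability of $\phi_Z$.

\begin{rem}
Our estimators use $\alpha$ and $K$; we do not study adaptation. Theorem~\ref{density} does not evaluate $r_n$, and the estimator in its proof is not meant for computation. Condition~\ref{bounded} cannot simply be deleted from Theorem~\ref{upper}, because $I_n=\infty$ when $k\notin L^2$. \qed
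\end{rem}

\section{Proofs}\label{proofs}

We use two standard facts, see \citet[Chapter 2]{tsyb}. First, with $\chi^2(q_2,q_1)=\int(q_2-q_1)^2/q_1$, the total variation distance satisfies
\begin{equation}\label{tvchi}
\tv(q_1^{\otimes n},q_2^{\otimes n})\le\sqrt{n\chi^2(q_2,q_1)}.
\end{equation}
Second, if two values of an estimand are at distance $d$ and the corresponding laws of the sample are within $1/2$ in total variation, then every estimator has quadratic risk at least $d^2/16$ under one of them. We call this the two-point bound.

\begin{proof}[Proof of Theorem~\ref{upper}]
Since $q\le M$, Parseval's identity applies and gives
\[
\ex[p_n]=\int\psi_nq=\frac1{J_n}\int\big(p+(1-p)\phi_f\big)\frac{|\phi_Z|^2}{D_n}
=p+\frac{1-p}{J_n}\int\phi_f\frac{|\phi_Z|^2}{D_n}.
\]
By the Cauchy--Schwarz inequality the squared bias is at most
\[
\frac1{J_n^2}\int\frac{K|\phi_Z|^2}{\omega}\,\frac{|\phi_Z|^2}{D_n^2}.
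\]
The variance is at most
\[
\frac Mn\|\psi_n\|_2^2=\frac1{J_n^2}\int\frac{2\pi M}{n}\,\frac{|\phi_Z|^2}{D_n^2}.
\]
The two bounds add up to $1/J_n$. Wherever $\phi_Z\ne0$,
\[
\frac{|\phi_Z|^2}{D_n}=\Big(\frac{2\pi M}{n|\phi_Z|^2}+\frac K\omega\Big)^{-1}\ge\frac{\min\{\omega,n|\phi_Z|^2\}}{K+2\pi M}.
\]
Hence $J_n\ge I_n/(K+2\pi M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
For (ii) we may assume that $I_n^*(1)<\infty$. Fix $L\ge1$ with $\pr(|Z|\le L)\ge1/2$. Since $I_n^*(L)\le I_n^*(1)$, the claim follows from Lemma~\ref{alternatives} and the two-point bound.

For (i), put $L=L_n$ and $\delta=\pr(|Z|>L)\le1/(8n)$. Write $k=(1-\delta)\kappa+k_1$, where $k_1=k1_{[|x|>L]}$ and $\kappa$ is a density supported on $[-L,L]$. Then $|\phi_\kappa|^2\le3(|\phi_Z|^2+|\phi_{k_1}|^2)$ and $n\int|\phi_{k_1}|^2\le2\pi nM\delta\le M$. Therefore
\[
\int\min\{\omega,n|\phi_\kappa|^2\}\le3(I_n+M).
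\]
The function $F=\phi_\kappa$ is entire. With $F^*$ as in Lemma~\ref{entire}, Cauchy's estimate gives $|F(s)|+|F'(s)|/L\le2F^*(t)$ for $|s-t|<1/L$. By that lemma, the integral $I_n^*(L)$ formed with $\kappa$ in place of $k$ is at most $C(I_n+M)$, where $C$ depends only on $\alpha$.

Now apply Lemma~\ref{alternatives} to the error density $\kappa$. It gives two parameters whose atoms differ by $\varepsilon$, where $\varepsilon^2\ge c/(L(I_n+M))$, and whose sample laws are within $1/4$ in total variation. Replacing $\kappa$ by $k$ moves each sample law by at most $n\delta\le1/8$. The sample laws under $k$ are thus within $1/2$, and the two-point bound gives the first inequality in \eqref{twosided}. The second is Theorem~\ref{upper}. Finally, $I_n+M\lesssim I_n$ because $I_n\ge I_1>0$, and $L_n$ is bounded if $k$ has compact support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
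We add small oscillations to a smooth density. In $k^{(0)}$ they are concentrated near the origin. In $k^{(1)}$ a change of Fourier phase spreads them over long intervals.

Let $\sigma(x)=\sin(x/8)/x$ and let $k_0$ be the density proportional to $\sigma(x)^8+\sigma(x-4\pi)^8$. Then $\phi_{k_0}$ is supported on $[-1,1]$, and $k_0$ lies between two positive multiples of $(1+|x|)^{-8}$. Put
\[
\ell_{j+1}=\ell_j^7,\qquad T_j=\ell_j^{3/(2\alpha)},\qquad n_j=\ell_j^6 .
\]
The integer $\ell_1\ge2$ is taken so large that $[-2,2]$ and the intervals $[T_j-2,T_j+2]$ are pairwise disjoint. Let $b\not\equiv0$ be a smooth real function supported on $[-1,1]$. For $\eta\in\{0,1\}$ set
\[
c_{j,\eta}(x)=\frac1{2\pi}\int b(s)e^{i\eta\ell_js^2/2-isx}ds,\qquad u_j=k_0*1_{[-2\ell_j,2\ell_j]}.
\]
Uniformly in $j$ and $x$,
\begin{equation}\label{chirp}
|c_{j,\eta}(x)|\lesssim\big(1+(|x|-2\ell_j)_+\big)^{-8}\lesssim u_j(x),\qquad|c_{j,1}(x)|\lesssim\ell_j^{-1/2}.
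\end{equation}
The first bound is trivial for $|x|\le2\ell_j$. For $|x|>2\ell_j$, the first derivative of the phase is at least $|x|/2$ in modulus on $[-1,1]$, the second is at most $|x|/2$, and the third vanishes. Eight integrations by parts then give $O(|x|^{-8})$. The second bound follows from the lower bound on $k_0$, and the third is van der Corput's lemma.

Multiplying $b$ by a small constant, we may assume that $4|c_{j,\eta}|\le u_j$. With $N=1+4\sum_j\ell_j^{-1}$ define
\[
k^{(\eta)}(x)=\frac1N\Big[k_0(x)+\sum_{j\ge1}\ell_j^{-2}\Big(u_j(x)+2\operatorname{Re}\big(e^{-iT_jx}c_{j,\eta}(x)\big)\Big)\Big].
\]
The oscillating terms integrate to zero, $\int u_j=4\ell_j$ and $u_j\le1$. So $k^{(\eta)}$ is a bounded density. Its Fourier transform does not depend on $\eta$ on $[-1,1]$, and for $t>1$ it equals
\[
\frac1N\sum_j\ell_j^{-2}b(t-T_j)e^{i\eta\ell_j(t-T_j)^2/2}.
\]
Hence the two moduli coincide. Both densities are comparable to $k_0+\sum_j\ell_j^{-2}u_j$, so that
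\[
\pr(|Z|>\ell_j)\gtrsim\ell_j^{-1},\qquad
\pr(|Z|>3\ell_j)\lesssim\int_{|x|>\ell_j}k_0+\sum_{i>j}\ell_i^{-1}\lesssim\ell_j^{-7}.
\]
Thus $\ell_j\le L_{n_j}\le3\ell_j$ for large $j$.

The interval $[T_j-1,T_j+1]$ alone gives $I_{n_j}\gtrsim\ell_j^2$. For $\eta=0$,
\[
I_{n_j}\le I_{n_j}^*(1)\lesssim1+\sum_{i<j}\ell_i^3+n_j\sum_{i\ge j}\ell_i^{-4}\lesssim\ell_j^2 .
\]
So $I_{n_j}\asymp\ell_j^2$ for both densities, and Theorems~\ref{upper} and \ref{lower}\,(ii) settle the case $\eta=0$.

For $\eta=1$ and $n=n_j$ consider the estimator
\[
\widetilde p=\frac{N\ell_j^2}{\|b\|_2^2}\operatorname{Re}\int\phi_{emp}(T_j+s)\,b(s)e^{-i\ell_js^2/2}ds .
\]
Its bias is $(1-p)\|b\|_2^{-2}\operatorname{Re}\int\phi_f(T_j+s)b(s)^2ds$. The square of this is $O(T_j^{-2\alpha})=O(\ell_j^{-3})$, uniformly over $\Sigma$. Moreover, $\widetilde p$ is an average of $n_j$ i.i.d.\ terms, each bounded by a multiple of $\ell_j^2\sup|c_{j,1}|$. By \eqref{chirp} its variance is $O(\ell_j^3/n_j)=O(\ell_j^{-3})$. Hence $\mathcal R_{n_j}\lesssim\ell_j^{-3}\asymp1/(L_{n_j}I_{n_j})$. Theorem~\ref{lower}\,(i) gives the converse.
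\end{proof}

\begin{proof}[Proof of Theorem~\ref{density}]
The inequality $r_n\le\mathcal R_n^f(p^*)$ is trivial. For the upper bound we mix the data with simulated observations, chosen so as to cancel the atom. The cancellation is imperfect because $p$ is unknown. We show that what is left of the atom cannot be distinguished from a function of squared $L^2$-norm $O(r_n)$. All constants in this proof depend only on $\alpha$, $K$ and $k$.

\emph{Step 1: a dominating density.}
Take $(p_1,f_1)$, $(p_2,f_2)$, $\varepsilon=p_1-p_2$ and $\hat p$ from Lemma~\ref{modulus}. Put
\[
\gamma=(1-p_2)f_2-(1-p_1)f_1,\qquad\Delta=q_1-q_2=\varepsilon k-\gamma*k .
\]
Then $\int\gamma=\varepsilon$, $|\gamma|\le f_1+f_2$ and $\sob\gamma\le2\sqrt K$. Also
$\int\Delta^2/(q_1+q_2)\le2H^2(q_1,q_2)\le2/n$.

Choose $L$ with $\pr(|Z|\le L)\ge1/2$ and a smooth compactly supported function $b\ge1_{[-L,L+1]}$. By Condition~\ref{amalgam}, there is a density $u$ proportional to $\sum_jM_jb(x-j)$, and $\sob u<\infty$. Since $b*k\ge1/2$ on $[0,1]$, we have $k\le C\,u*k$ almost everywhere. Let $f_0$ be a Cauchy density with scale so large that $\sob{f_0}\le\sqrt K/4$. Set
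\[
v=(1-3c_0)f_0+c_0(u+f_1+f_2),
\]
where the constant $c_0\in(0,1/3)$ is so small that $\sob v\le\sqrt K/2$. As $q_1+q_2\le2k+(f_1+f_2)*k$, there is a constant $C_1$ with
\begin{equation}\label{dom}
k\le C_1\,v*k,\qquad|\gamma|\le C_1v,\qquad\int\frac{\Delta^2}{v*k}\le\frac{C_1}n .
\end{equation}

\emph{Step 2: comparison with $r_n$.}
We claim that
\begin{equation}\label{small}
\varepsilon^2\lesssim r_n,\qquad\varepsilon^2\lesssim r_n^{1+1/(2\alpha)},\qquad\|\gamma\|_2^2\lesssim r_n .
\end{equation}
Let $a=1+4^{\alpha+2}K$ and define $T\ge1$ by $\varepsilon^2T^{2\alpha+1}=a$. Let $\nu$ be the centred normal density with variance $T^{-2}$. Then $\varepsilon^2\sob\nu^2\lesssim\varepsilon^2T^{2\alpha+1}=a$. By \eqref{dom}, for a sufficiently small constant $\lambda>0$ both
\[
v*\nu\qquad\text{and}\qquad v*\nu+\lambda(\varepsilon\nu-\gamma*\nu)
\]
belong to $\Sigma$. In the classical model they produce the densities $(v*k)*\nu$ and $(v*k+\lambda\Delta)*\nu$. Here $v*k+\lambda\Delta=(v-\lambda\gamma)*k+\lambda\varepsilon k$ is itself a density. Convolution does not increase total variation, so by \eqref{tvchi} and \eqref{dom} the two sample laws are within $\lambda\sqrt{C_1}\le1/2$. The two-point bound and Parseval's identity yield
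\begin{equation}\label{lowfreq}
\int_{|t|\le T}|\varepsilon-\phi_\gamma(t)|^2dt\lesssim r_n .
\end{equation}
Integrating $\varepsilon^2\le2|\varepsilon-\phi_\gamma|^2+2|\phi_\gamma|^2$ over $T/2\le|t|\le T$, we get
\[
\varepsilon^2T\le Cr_n+8K(2/T)^{2\alpha}\le Cr_n+\tfrac12\varepsilon^2T
\]
by the choice of $a$. Thus $aT^{-2\alpha}=\varepsilon^2T\lesssim r_n$, which gives the first two claims. The third follows from \eqref{lowfreq} and
\[
2\pi\|\gamma\|_2^2\le2\int_{|t|\le T}|\varepsilon-\phi_\gamma|^2+4\varepsilon^2T+4KT^{-2\alpha}.
\]
Lemma~\ref{modulus} and \eqref{small} already prove the asserted bound on $\mathcal R_n$.

\emph{Step 3: cancelling the atom.}
By \eqref{small}, $r_n>0$. Let $\widetilde f$ be an estimator for the classical model, based on $n$ observations, with maximal risk at most $2r_n$. Let $(p,f)$ be the true parameter. We condition on $\hat p$, which does not use the last $\lceil n/2\rceil$ observations, and write
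\[
h=(1-p)f,\qquad\xi=(p-\hat p)/\varepsilon .
\]
Let $\theta_0\le1/40$ be a small positive constant. For $0<\theta\le\theta_0$ put
\[
v_\theta=\big(1-\theta(1-\hat p)\big)v,\qquad s_\theta=\frac{v_\theta*k-\theta\hat pk}{1-\theta}.
\]
By \eqref{dom}, $s_\theta$ is a probability density. It involves no unknown quantities. Direct substitution gives the identity
\begin{equation}\label{mixture}
\theta q+(1-\theta)s_\theta=f_\theta*k+\theta\xi\Delta,\qquad\text{where}\quad f_\theta=v_\theta+\theta h+\theta\xi\gamma,
\end{equation}
and $\int f_\theta=1$.

Suppose that $\theta|\xi|\le\theta_0$. If $\theta_0$ is small enough, then $f_\theta\ge v/2$ by \eqref{dom}, and $\sob{f_\theta}\le(1/2+3\theta_0)\sqrt K$. So $f_\theta\in\Sigma$. By \eqref{tvchi} and \eqref{dom}, the law of $n$ draws from \eqref{mixture} is within $\theta_0\sqrt{2C_1}\le1/20$ of the law of $n$ draws from $f_\theta*k$. By Markov's inequality, $\widetilde f$ applied to $n$ draws from \eqref{mixture} therefore satisfies $\|\widetilde f-f_\theta\|_2^2\le40r_n$ with probability at least $9/10$. On this event, by \eqref{small},
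\begin{equation}\label{success}
\big\|\theta^{-1}(\widetilde f-v_\theta)-h\big\|_2\le\frac{\sqrt{40r_n}}\theta+|\xi|\,\|\gamma\|_2\le\frac{C_2\sqrt{r_n}}{\theta}=:\rho_\theta .
\end{equation}

We now define an estimator $\hat h_\theta$ for every $\theta\le\theta_0$. From the last $\lceil n/2\rceil$ observations form $B=\lfloor1/(40\theta)\rfloor$ disjoint blocks of size $\lfloor20n\theta\rfloor$, possibly empty. For each block generate $n$ points independently. Each point is, with probability $\theta$, the next unused observation of the block, and otherwise a simulated draw from $s_\theta$. If the block runs out, its output is the zero function. By Markov's inequality this has probability at most $1/20$. Otherwise its output is $\theta^{-1}(\widetilde f-v_\theta)$, computed from these points. Following the median device of \citet{ny}, let $\hat h_\theta$ be the first output that lies within $2\rho_\theta$ of more than half of the outputs, or zero if there is none.

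If $\theta|\xi|\le\theta_0$, then by \eqref{success} each of the independent outputs is within $\rho_\theta$ of $h$ with probability at least $17/20$. When more than half of them are, $\|\hat h_\theta-h\|_2\le3\rho_\theta$. Hoeffding's inequality and $B\ge1/(80\theta)$ give
\begin{equation}\label{boost}
\pr\big(\|\hat h_\theta-h\|_2>3\rho_\theta\,\big|\,\hat p\big)\le e^{-B/5}\le e^{-1/(400\theta)}\qquad\text{if }\theta|\xi|\le\theta_0 .
\end{equation}

\emph{Step 4: choice of $\theta$.}
Since $\xi$ is unknown, we use the rule of \citet{lepski}. For $j\ge0$ let $\theta_j=2^{-j}\theta_0$, and abbreviate $\hat h_j=\hat h_{\theta_j}$ and $\rho_j=\rho_{\theta_j}$. Define
\[
\hat\jmath=\min\{j:\ \|\hat h_j-\hat h_i\|_2\le6\rho_i\text{ for all }i\ge j\}.
\]
Let $j_0$ be the least $j\ge0$ with $2^j\ge|\xi|$. Let $j_1$ be the least $j\ge j_0$ such that $\|\hat h_i-h\|_2\le3\rho_i$ for all $i\ge j$. By \eqref{boost} and the Borel--Cantelli lemma, $j_1$ is finite almost surely, and
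\[
\ex[4^{j_1}\mid\hat p]\le4^{j_0}+\sum_{i\ge j_0}4^{i+1}e^{-2^i/(400\theta_0)}\lesssim1+\xi^2 .
\]
The triangle inequality gives $\hat\jmath\le j_1$, and then $\|\hat h_{\hat\jmath}-h\|_2\le9\rho_{j_1}$. Since $\ex[\xi^2]\lesssim1$ by Lemma~\ref{modulus}, we conclude that $\ex\|\hat h_{\hat\jmath}-h\|_2^2\lesssim r_n$, uniformly in $(p,f)$.

Finally, let $\bar p=\min\{\hat p,p^*\}$ and $\hat f=\hat h_{\hat\jmath}/(1-\bar p)$. For $p\le p^*$,
\[
\|\hat f-f\|_2\le\frac{\|\hat h_{\hat\jmath}-h\|_2+|\hat p-p|\sqrt K}{1-p^*},
\]
and $\ex[(\hat p-p)^2]\lesssim\varepsilon^2\lesssim r_n$. This is the required bound. The estimator $\hat f$ is randomised, but by Jensen's inequality its conditional expectation given the data has no larger risk.
\end{proof}

\appendix
\section*{Appendix A}

The first lemma constructs the alternatives for Theorem~\ref{lower}. As in \citet{fan} and \citet{ges}, a heavy-tailed base density turns the $\chi^2$-divergence into a weighted $L^2$-norm. Our perturbation cancels the atom only near those frequencies at which the atom could be detected.

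\begin{lem}\label{alternatives}
Let $k$ be an error density and let $L\ge1$ satisfy $\pr(|Z|\le L)\ge1/2$ and $I^*:=I_n^*(L)<\infty$. There is a constant $c>0$, depending only on $\alpha$ and $K$, with the following property. The number $\varepsilon=c(LI^*)^{-1/2}$ is at most $1/2$, and there are $f_1,f_2\in\Sigma$ such that the sample laws under $(0,f_1)$ and $(\varepsilon,f_2)$ are within $1/4$ in total variation.
\end{lem}

\begin{proof}
Constants $C$ depend only on $\alpha$ and $K$. Since $\Phi_L\ge1$ on $(-1/L,1/L)$, we have $LI^*\ge2$. Put $\Psi=|\phi_Z|+|\phi_Z'|/L$ and
\[
S=\{s:\ n\Psi(s)^2\ge\omega(s)\},\qquad m(t)=\big(1-L\operatorname{dist}(t,S)\big)_+ .
\]
The set $S$ is symmetric and contains zero. The function $m$ is even and $L$-Lipschitz, and $m(0)=1$. If $m(t)>0$, then some $s\in S$ has $|s-t|<1/L\le1$, and so $n\Phi_L(t)^2\ge\omega(s)\ge\omega(t)/C$. Hence
\begin{equation}\label{mbound}
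\int\Big(m^2+\frac{(m')^2}{L^2}\Big)\omega\le2\int_{\{m>0\}}\omega\le CI^*.
\end{equation}
In particular $\{m>0\}$ has finite measure, which forces $S$ to be bounded.

Let $g$ be the inverse Fourier transform of $m$. It is real and smooth. Write $W(x)=1+x^2/L^2$. By \eqref{mbound}, Parseval's identity and the Cauchy--Schwarz inequality,
\[
\sob g^2\le CI^*,\qquad\|g\|_1^2\le\pi L\int g^2W\le CLI^*,\qquad\int g=1 .
\]

The Fourier transform of $k-g*k$ is $\tau=(1-m)\phi_Z$. It is continuous and vanishes on the closure $\overline S$. Outside $\overline S$ the function $\phi_Z$ is differentiable and $n\Psi^2\le\min\{\omega,n\Phi_L^2\}$. It follows that $\tau$ is locally Lipschitz on $\mathbb R$, that $\tau'=0$ almost everywhere on $\overline S$, and that $|\tau|+|\tau'|/L\le2\Psi$ almost everywhere outside $\overline S$. Therefore
\begin{equation}\label{residual}
\int(k-g*k)^2W=\frac1{2\pi}\int\Big(|\tau|^2+\frac{|\tau'|^2}{L^2}\Big)\le\frac{I^*}n .
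\end{equation}

To keep the alternatives nonnegative, we need a function $G\ge|g|$ with
\begin{equation}\label{majorant}
\|G\|_1^2+\sob G^2\le CLI^*.
\end{equation}
If $\alpha\le1$, take $G=|g|$. Indeed, $\int|t|^{2\alpha}|\phi_g|^2$ is a fixed multiple of $\iint|g(x)-g(y)|^2|x-y|^{-1-2\alpha}dxdy$ for $\alpha<1$, and of $\|g'\|_2^2$ for $\alpha=1$. Neither expression increases when $g$ is replaced by $|g|$.

If $\alpha>1$, let $a_j=\max_{[j,j+1]}|g|$ and $G(x)=\sum_ja_jb(x-j)$, where $b\ge1_{[0,1]}$ is a fixed smooth function with compact support. Both norms in \eqref{majorant} are at most $C\sum_ja_j$. Since $a_j^2\le2\int_j^{j+1}(g^2+(g')^2)$,
\begin{align*}
\Big(\sum_ja_j\Big)^2&\le\sum_j\frac1{W(j)}\sum_ja_j^2W(j)\le CL\int\big(g^2+(g')^2\big)W\\
&\le CL\int\Big(m^2+\frac{(m')^2}{L^2}\Big)(1+t^2)dt\le CLI^*.
\end{align*}
The last step uses $1+t^2\le2\omega(t)$ and \eqref{mbound}. This proves \eqref{majorant}.

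Let $f_0$ be the Cauchy density with scale $dL$, where $d=d(\alpha,K)\ge1$ is so large that $\sob{f_0}\le\sqrt K/4$ for every $L\ge1$. Then
\[
f_0*k(x)\ge\tfrac12\min_{|z|\le L}f_0(x-z)\ge\frac1{CLW(x)} .
\]
For small $c$ we have $\varepsilon\le1/2$, $\varepsilon\|G\|_1\le1/2$ and $\varepsilon(\sob G+\sob g)\le\sqrt K/4$. Consequently
\[
f_1=(1-\varepsilon\|G\|_1)f_0+\varepsilon G,\qquad f_2=\frac{f_1-\varepsilon g}{1-\varepsilon}
\]
are densities in $\Sigma$. The densities of the observations under $(0,f_1)$ and $(\varepsilon,f_2)$ satisfy $q_1\ge\frac12f_0*k$ and $q_2-q_1=\varepsilon(k-g*k)$. By \eqref{residual},
$n\chi^2(q_2,q_1)\le C\varepsilon^2LI^*=Cc^2$. For small $c$ the claim follows from \eqref{tvchi}.
\end{proof}

Without the truncation by $\omega$, the next lemma would be an inequality of Plancherel--P\'olya and Bernstein type; see \citet{boas}, and \citet{lubinsky} for weighted Bernstein inequalities. The truncated integral is not a norm, and we proceed by comparing level sets. Inequalities between the level sets of a trigonometric polynomial and of its derivatives were studied by \citet{babenko}.

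\begin{lem}\label{entire}
Let $L\ge1$, let $F$ be the Fourier transform of a probability density supported on $[-L,L]$, and for real $t$ put
\[
F^*(t)=\max\{|F(z)|:\ z\in\mathbb C,\ |z-t|\le2/L\}.
\]
There is a constant $C$, depending only on $\alpha$, such that for all $n>0$
\[
\int\min\{\omega,n(F^*)^2\}\le C\int\min\{\omega,n|F|^2\}.
\]
\end{lem}

\begin{proof}
Let $w(t)=(1+t^2)^{\alpha/2}$. The ratio $w^2/\omega$ lies between two positive constants depending on $\alpha$. Fix $\lambda>0$ and put
\[
u=\log^+\frac{|F|}{\lambda w},\qquad U=\log\frac{F^*}{\lambda w},\qquad E=\{t\in\mathbb R:\ |F(t)|>\lambda w(t)\}.
\]
Then $u=0$ outside $E$, and $0<u\le U$ on $E$. The function $U$ is continuous. It tends to $-\infty$ at infinity, because $F^*\le e^2$. We write $|\cdot|$ also for Lebesgue measure.

\emph{Step 1: a local bound.}
We show that, with $C_0=\max\{2+2\alpha,32\}$,
\begin{equation}\label{local}
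U(t)\le C_0Lr+C_0\int\frac{r\,u(s)}{(r+|s-t|)^2}ds\qquad\text{for all }t\in\mathbb R,\ r\ge2/L .
\end{equation}
Let $P_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel. For a bounded analytic function in a half-plane, the logarithm of its modulus is at most the Poisson integral of the logarithm of its boundary modulus \citep[Chapter II]{garnett}. Apply this to $e^{iLz}F(z)$ in the upper half-plane and to $e^{-iLz}F(z)$ in the lower one. On the real line $\log|F|\le\log(\lambda w)+u$. For $z=x+iy$ with $y\ne0$ we also have
\[
(P_{|y|}*\log w)(x)=\alpha\log\big|x+i(1+|y|)\big|\le\log w(t)+\alpha|z-t| .
\]
Hence, if $|z-t|\le2r$,
\[
\log|F(z)|\le\log(\lambda w(t))+2(L+\alpha)r+(P_{|y|}*u)(x).
\]
Let $|z_0-t|\le2/L$. By subharmonicity, $\log|F(z_0)|$ is at most the mean of $\log|F|$ over the disc of radius $r$ about $z_0$, and this disc lies in $\{|z-t|\le2r\}$. It remains to note that
\[
\int_{-2r}^{2r}\int_{t-2r}^{t+2r}P_{|y|}(x-s)\,dx\,dy\le\frac{100\,r^3}{(r+|s-t|)^2}.
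\]
For $|s-t|\le4r$ this holds because the left side is at most $4r$. For $|s-t|>4r$ it holds because the integrand is at most $8r/(\pi|s-t|^2)$. Dividing by $\pi r^2$ gives \eqref{local}.

\emph{Step 2: comparison of level sets.}
Put $\rho=U/(2C_0L)$ and consider the compact set
\[
B=\{\rho\ge2/L\}=\{F^*\ge e^{4C_0}\lambda w\}.
\]
For $t\in B$ take $r=\rho(t)$ in \eqref{local}. The first term on the right is then $U(t)/2$. Since $u\le2C_0L\rho$ on $E$, we obtain
\begin{equation}\label{selfbound}
1\le2C_0\int_E\frac{\rho(s)}{(\rho(t)+|s-t|)^2}ds,\qquad t\in B .
\end{equation}
Call $t\in B$ a \emph{peak} if
\begin{equation}\label{peak}
\rho(s)\le\rho(t)+|s-t|\qquad\text{for all }s\in\mathbb R .
\end{equation}
Given $x\in B$, let $t$ maximise $s\mapsto\rho(s)-|s-x|$. Then $\rho(t)\ge\rho(x)+|t-x|$, and \eqref{peak} holds by the triangle inequality. So $t$ is a peak and $x\in[t-\rho(t),t+\rho(t)]$.

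Fix $R\ge0$. The set $B\cap\{|x|\ge R\}$ is therefore covered by such intervals, with centres at peaks satisfying $\rho(t)+|t|\ge R$. By Vitali's covering lemma we can select disjoint intervals $Q_i$ among them, with centres $t_i$ and radii $\rho_i=\rho(t_i)$, so that
\begin{equation}\label{vitali}
|B\cap\{|x|\ge R\}|\le10\sum_i\rho_i .
\end{equation}
Let $\eta=1/(16C_0)$ and $E_R=E\cap\{|s|\ge\eta R\}$. If $|s|<\eta R$, then $\rho_i+|s-t_i|\ge R/2$. By \eqref{peak}, the integrand in \eqref{selfbound} with $t=t_i$ is then at most $2/R$. These $s$ thus contribute at most $8C_0\eta=1/2$ to the right side of \eqref{selfbound}. Discarding them, multiplying by $\rho_i$ and summing over $i$, we get
\begin{equation}\label{sumrho}
\sum_i\rho_i\le4C_0\int_{E_R}\rho(s)\sum_i\frac{\rho_i}{(\rho_i+|s-t_i|)^2}\,ds .
\end{equation}
Let $s\in E$, so that $\rho(s)>0$. For $x\in Q_i$, \eqref{peak} gives $\rho(s)+|s-x|\le2(\rho_i+|s-t_i|)$. Since the $Q_i$ are disjoint,
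\[
\sum_i\frac{\rho_i}{(\rho_i+|s-t_i|)^2}\le2\sum_i\int_{Q_i}\frac{dx}{(\rho(s)+|s-x|)^2}\le\frac4{\rho(s)} .
\]
Together with \eqref{vitali} and \eqref{sumrho}, this proves
\begin{equation}\label{weak}
|B\cap\{|x|\ge R\}|\le160\,C_0\,|E\cap\{|s|\ge\eta R\}|\qquad\text{for all }R\ge0 .
\end{equation}

\emph{Step 3: integration.}
Add \eqref{weak} for $R=0$ to the integral of \eqref{weak} against $2\alpha R^{2\alpha-1}dR$. This gives $\int_B\omega\le C\int_E\omega$. Thus, for every $\lambda>0$,
\[
\int_{\{F^*\ge e^{4C_0}\lambda w\}}w^2\le C\int_{\{|F|>\lambda w\}}w^2 .
\]
Put $\lambda=e^{-4C_0}\sqrt{a/n}$ and integrate over $a\in(0,1)$. The result is
\[
\int\min\{w^2,n(F^*)^2\}\le C\int\min\{w^2,e^{8C_0}n|F|^2\}\le Ce^{8C_0}\int\min\{w^2,n|F|^2\}.
\]
Replacing $w^2$ by $\omega$ changes only the constant.
\end{proof}

The last lemma is a form of the modulus of continuity principle of \citet{dl}; see also \citet{pw}. We include a proof, using the selection rule of \citet{birge06}, so that no regularity of the modulus and no compactness have to be checked. Write $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. We use the following theorem of \citet{birge84} and \citet[Section 16.4]{lecam}. If two convex sets of densities satisfy $H^2(q,q')\ge\delta$ for all $q$ in the first and $q'$ in the second, then there is a test between them, based on $m$ i.i.d.\ observations, whose error probabilities are at most $e^{-m\delta/2}$ uniformly over both sets.

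\begin{lem}\label{modulus}
Let $n\ge2$. There are parameters $(p_1,f_1)$ and $(p_2,f_2)$ in $[0,1)\times\Sigma$ with $\varepsilon=p_1-p_2>0$ and $H^2(q_1,q_2)\le1/n$, and a possibly randomised estimator $\hat p\in[0,1]$ based on $X_1,\ldots,X_{\lfloor n/2\rfloor}$, such that
\[
\sup_{f\in\Sigma,\,p\in[0,1)}\ex[(\hat p-p)^2]\le C\varepsilon^2 ,
\]
where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Let $d$ be the supremum of $p_1-p_2$ over all pairs of parameters with $H^2(q_1,q_2)\le1/n$. Taking $f_1=f_2$, $p_1=1/(2n)$ and $p_2=0$ shows that $d>0$. Choose a pair with $\varepsilon\ge d/2$.

The admissible laws of $Y$ form a convex set on which $p$ is affine. Suppose that two of them satisfy $p-p'>ld$ for an integer $l\ge1$. Their mixture with weights $1/l$ and $1-1/l$ has an atom larger than $p'+d$. By the definition of $d$ and the convexity of $H^2$,
\[
\frac1n<H^2\Big(\frac1lq+\Big(1-\frac1l\Big)q',\,q'\Big)\le\frac1lH^2(q,q').
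\]
For integers $i\ge0$ with $id<1$, let $\mathcal Q_i$ be the set of densities $q$ arising from parameters with $id\le p<(i+1)d$. These sets are convex. If $|i-i'|\ge2$, then $H^2\ge(|i-i'|-1)/n$ between $\mathcal Q_i$ and $\mathcal Q_{i'}$. Since $\lfloor n/2\rfloor\ge n/3$, there is a test between them with error probabilities at most $e^{-(|i-i'|-1)/6}$. Fix one such test for each unordered pair.

Let $D(i)$ be the largest value of $|i-i'|$ over those $i'$ that win their test against $i$, and let $D(i)=1$ if there are none. Then $|i-i'|\le\max\{D(i),D(i')\}$ for all $i$ and $i'$. Let $\hat\imath$ minimise $D$ and put $\hat p=\hat\imath d$. If $id\le p<(i+1)d$, then $|\hat\imath-i|\le D(i)$, and hence $|\hat p-p|\le2dD(i)\le4\varepsilon D(i)$. Finally,
\[
\ex[D(i)^2]\le1+2\sum_{l\ge2}l^2e^{-(l-1)/6}<\infty .\qedhere
\]
\end{proof}

\end{document}
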